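# The Cost of a Global Error Bound for the Newton-type Incremental Method with Predetermined Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton-type incremental method (NIM) of Rodomanov and Kropotov minimizes strongly convex finite sums. With unit steps it converges locally with order 2 per epoch, and with small steps it satisfies a global error bound. We determine how much of the first property survives when the second is required. We study cyclic NIM with a deterministic sequence of step sizes in $(0,1]$ fixed in advance, on sums with Lipschitz gradients, Lipschitz Hessians and condition number $\kappa\ge2$. Among the sequences that keep the error below a fixed multiple of the initial error on all such problems, the best order per epoch is $1+\Theta(1/(\kappa^2\log\kappa))$ in dimension at least two and $1+\Theta(1/\kappa^2)$ in dimension one. The constants do not depend on the number of components. A small constant step, interrupted by occasional unit steps, attains these orders. It also converges globally at the rate $\exp(-\Omega(t/\kappa^2))$ in $t$ epochs, and for large $\kappa$ no sequence improves this exponent by more than a constant factor.

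## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbf R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)+\frac\mu2\|x\|^2\Big],\tag{1}$$

where $\mu>0$, the norm is Euclidean, and each $f_i$ is convex with an $L_f$-Lipschitz gradient and an $M$-Lipschitz Hessian. We write $x^*$ for the solution and $\kappa:=(L_f+\mu)/\mu$ for the condition number.

**Context.** Rodomanov and Kropotov [12] introduced NIM and proved two theorems about it. The first uses the step size $1$ and gives local convergence of order 2 per epoch. The second uses a step size of order $1/(n\kappa^4)$ and gives a global linear rate, which for $n\ge2$ amounts to $O(n\kappa^5)$ epochs per digit. Neither choice of step size is covered by both theorems. Since the method allows a different step size at each iteration, one may ask whether a single sequence can provide both guarantees.

**Contributions.** We answer this question, up to absolute constants, for the cyclic order and for deterministic sequences in $(0,1]$ fixed in advance.

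Our main result is a lower bound. A sequence that bounds the error by a fixed multiple of the initial error, uniformly over problems with given $n,d,\kappa$, has order at most $1+O(1/(\kappa^2\log\kappa))$ per epoch if $d\ge2$, and at most $1+O(1/\kappa^2)$ if $d=1$. The reason is that doubling the number of correct digits near $x^*$ requires a step close to $1$. On other problems, a fixed fraction of the epochs containing such a step can be made to multiply the error by a power of $\kappa$ (by a constant if $d=1$). An average epoch reduces the logarithm of the worst-case error by only $O(1/\kappa^2)$.

We also give a sequence that attains these orders and needs $O(\kappa^2)$ epochs per digit globally. For large $\kappa$ this global rate is optimal too.

**Related work.** The proximal version of NIM [13] also has separate local and global theorems. The fast rates of randomized NIM [10] and of the incremental quasi-Newton method [11] are local. The globally convergent incremental methods in [7, 15] have at most linear guarantees. Arjevani and Shamir [2] bound the oracle complexity of a broad class of second-order finite-sum methods, but do not relate local order to global behavior.

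For $n=1$, NIM is the damped Newton method. Here the $O(\kappa^2)$ rate with a constant step is classical; see [9] for refinements. Step sizes computed from the current iterate give both global and superlinear convergence [5, 8]. Our lower bound measures what is lost without this feedback, and we know of no earlier bound of this kind even for $n=1$. For gradient descent, predetermined long steps improve the global rate [1, 6]. We show that for NIM they cannot improve its dependence on $\kappa$.

Two tools are borrowed. The Lyapunov function in Lemma 2 is of a type standard for incremental aggregated gradient methods [3, 14]. Prescribing derivatives along a trajectory and then interpolating, as in Lemma 5, goes back at least to [4], and local changes of curvature also appear in [2]. The new work is to control a method with $n$ stale Hessians under arbitrary step sizes, with constants independent of $n$.

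## 2 Method NIM

Put $F_i:=f_i+\frac\mu2\|\cdot\|^2$. NIM keeps a second-order Taylor model of every $F_i$ and recenters one model per iteration. We use the cyclic order and place all initial centers at $x_0$.

Set $x_j:=x_0$ for $j<0$. At time $k$ the centers are the points $x_j$ with $j$ in the *window* $W_k:=\{k-n+1,\dots,k\}$. The point $x_j$ belongs to the component $i(j)\equiv j \pmod n$. With $H_j:=\nabla^2F_{i(j)}(x_j)$, step $k$ is

$$\bar x_k=\Big(\sum_{j\in W_k}H_j\Big)^{-1}\sum_{j\in W_k}\big[H_jx_j-\nabla F_{i(j)}(x_j)\big],\qquad x_{k+1}=(1-\alpha_k)x_k+\alpha_k\bar x_k.\tag{2}$$

Epoch $s\ge1$ consists of the steps $(s-1)n,\dots,sn-1$.

Let $\mathcal P(n,d,\kappa)$ be the class of problems (1) with these parameters and any finite $M$. A *schedule* is a sequence $\alpha_k\in(0,1]$. It may depend on $n,d,\kappa$, but not otherwise on the problem. Its worst-case error after $t$ epochs is

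$$\Gamma_t:=\sup\frac{\|x_{tn}-x^*\|}{\|x_0-x^*\|},$$

where the supremum is over $\mathcal P(n,d,\kappa)$ and $x_0\ne x^*$.

- A schedule is *stable* if $\sup_t\Gamma_t<\infty$.
- A schedule *has order* $\rho>1$ if, for each problem in the class and each $x_0$ close enough to $x^*$, there is $c>0$ with $\|x_{tn}-x^*\|\le\exp(-c\rho^t)$ for all large $t$.

Thus Theorem 1 of [12] shows that $\alpha_k\equiv1$ has order 2, and Theorem 2 of [12] shows that small constant schedules are stable.

## 3 Convergence analysis

Assume $\kappa\ge2$. Put $\ell:=1$ if $d=1$ and $\ell:=\log\kappa$ if $d\ge2$. The two theorems below are proved in Appendices A and B.

**Theorem 1** (a schedule with both guarantees)**.** *Let $T:=2\lceil150\kappa^2\rceil+1$ if $d=1$ and $T:=\lceil64\kappa^2\log(2\kappa)\rceil+4$ if $d\ge2$. Take*

$$\alpha_k:=\begin{cases}1&\text{if }Tn\text{ divides }k+1,\\ 1/(4n\kappa)&\text{otherwise.}\end{cases}\tag{3}$$

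*Then, for every problem in $\mathcal P(n,d,\kappa)$ and every $x_0$,*

$$\|x_k-x^*\|\le3\kappa\exp\Big(-\frac{k}{500\,n\kappa^2}\Big)\|x_0-x^*\|.$$

*Moreover, the iterates converge with order $2^{1/T}$ from every $x_0$.*

Call a step *long* if $\alpha_k\ge1-1/\kappa$. Let $N_t$ be the number of epochs among the first $t$ that contain a long step.

**Theorem 2** (lower bound)**.** *There are absolute constants $c,C,\kappa_0>0$ such that the following holds for all $n,d$ and every schedule.*

*(a) If the schedule has order $\rho$, then $\liminf_{t\to\infty}N_t/t\ge\log_2\rho$.*

*(b) If $\kappa\ge\kappa_0$, then for every $t\ge1$*

$$\log\Gamma_t\ \ge\ c\,\ell N_t-\frac{Ct}{\kappa^2}-C\ell.\tag{4}$$

*In every dimension, (4) also holds with $\ell$ replaced by $1$. Both versions remain true if the supremum defining $\Gamma_t$ is restricted to identical $C^\infty$ components and any prescribed $M>0$.*

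In particular, for $\kappa\ge\kappa_0$ every schedule satisfies $\Gamma_t\ge\exp(-C-Ct/\kappa^2)$. The exponent in Theorem 1 is therefore optimal up to a constant factor.

**Corollary** (optimal order)**.** *Let $\rho^*$ be the supremum of the orders of stable schedules. Uniformly in $n\ge1$, $d\ge1$ and $\kappa\ge2$,*

$$\rho^*=1+\Theta\Big(\frac1{\kappa^2}\Big)\quad(d=1),\qquad\rho^*=1+\Theta\Big(\frac1{\kappa^2\log\kappa}\Big)\quad(d\ge2).$$

*Proof.* Theorem 1 gives $\rho^*\ge2^{1/T}$. Since $N_t\le t$, Theorem 2(a) gives $\rho^*\le2$, which settles $\kappa<\kappa_0$. For $\kappa\ge\kappa_0$, a schedule of order $\rho$ satisfies

$$\liminf_{t\to\infty}\frac{\log\Gamma_t}{t}\ge c\,\ell\log_2\rho-\frac C{\kappa^2}.$$

Stability forces the right-hand side to be nonpositive. □

The last display says more than the corollary: above the threshold, the worst-case error grows exponentially.

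## 4 Implementation details

**Unknown condition number.** Schedule (3) adds no work to an iteration, and any upper bound on $\kappa$ may be used in it. If none is available, concatenate periods of (3), building the $j$th period for the value $\kappa=j+1$.

By Section A.4, on any fixed problem all late periods halve the largest distance from a center to $x^*$, and eventually they square it up to a constant factor. The first $j$ periods take $O(j^3\log j)$ epochs. This one schedule is therefore stable for every $\kappa$ and converges R-superlinearly from every starting point. By the corollary, no schedule that is stable for every $\kappa$ has an order $\rho>1$.

**Scope.** The lower bound concerns guarantees that are uniform over the class, as in Theorem 2 of [12]. We do not decide whether a higher order is possible for a schedule that converges on each problem without any uniform bound. Adaptive or random step sizes and other component orders are also outside its scope. The constants in Theorem 2 are large and have not been optimized.

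## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

[2] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. *ICML*, 2017.

[3] A. Aytekin, H. R. Feyzmahdavian, and M. Johansson. Analysis and implementation of an asynchronous optimization algorithm for the parameter server. arXiv:1610.05507, 2016.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 2010.

[5] P. Dvurechensky and Yu. Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022, 2024.

[6] B. Grimmer. Provably faster gradient descent via long steps. *SIAM Journal on Optimization*, 2024.

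[7] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo. A globally convergent incremental Newton method. *Mathematical Programming*, 2015.

[8] S. Hanzely, F. Abdukhakimov, and M. Takáč. Newton method revisited: Global convergence rates up to $O(k^{-3})$ for stepsize schedules and linesearch procedures. arXiv:2405.18926, 2024.

[9] S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

[10] D. Kovalev, K. Mishchenko, and P. Richtárik. Stochastic Newton and cubic Newton methods with simple local linear-quadratic rates. arXiv:1912.01597, 2019.

[11] A. Mokhtari, M. Eisen, and A. Ribeiro. IQN: An incremental quasi-Newton method with local superlinear convergence rate. *SIAM Journal on Optimization*, 2018.

[12] A. Rodomanov and D. Kropotov. A Newton-type incremental method with a superlinear convergence rate. *NIPS Workshop on Optimization for Machine Learning*, 2015.

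[13] A. Rodomanov and D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. *ICML*, 2016.

[14] P. Tseng and S. Yun. Incrementally updated gradient methods for constrained and regularized optimization. *Journal of Optimization Theory and Applications*, 2014.

[15] H.-T. Wai, W. Shi, A. Nedić, and A. Scaglione. Curvature-aided incremental aggregated gradient method. arXiv:1710.08936, 2017.

## A A schedule with both guarantees: proof

### A.1 Outline of the proof and notation

In both appendices we rescale and translate so that $\mu=1$ and $x^*=0$. Then $I\preceq\nabla^2F_i\preceq\kappa I$. Define

$$R_k:=\max_{j\in W_k}\|x_j\|,\qquad A_k:=\frac1n\sum_{j\in W_k}H_j,\qquad p_k:=\bar x_k-x_k,\qquad\alpha:=\frac1{4n\kappa}.$$

We analyze one period of (3), starting at time 0 from *arbitrary* centers, so that the estimates apply to every period. Lemma 1 bounds the effect of a unit step. Lemma 2 shows that the small steps compensate for it. Lemma 3 removes the logarithm when $d=1$.

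### A.2 Main estimates

**Lemma 1** (model minimizer)**.** $\|\bar x_k\|\le\min\{(\kappa-1)R_k,\ \frac M2R_k^2\}$.

*Proof.* As in [12], the identity $\sum_i\nabla F_i(0)=0$ gives

$$\bar x_k=\frac{A_k^{-1}}n\sum_{j\in W_k}\int_0^1\big[H_j-\nabla^2F_{i(j)}(\tau x_j)\big]x_j\,d\tau.$$

The bracket has norm at most $\min\{\kappa-1,M(1-\tau)\|x_j\|\}$, and $\|A_k^{-1}\|\le1$. □

A small step thus multiplies $R_k$ by at most $1+\alpha\kappa$, and so

$$R_k\le2R_0,\qquad\|p_k\|\le2\kappa R_0\qquad(0\le k\le n).\tag{5}$$

The gradient of the model at $x_k$ is $-A_kp_k$. It differs from $\nabla f(x_k)$ by at most $\kappa\max_{j\in W_k}\|x_k-x_j\|$. Hence, for $n\le k<Tn$,

$$\nabla f(x_k)=-A_kp_k+e_k,\qquad\|e_k\|\le\kappa\alpha\sum_{j=1}^n\|p_{k-j}\|=\frac1{4n}\sum_{j=1}^n\|p_{k-j}\|.\tag{6}$$

**Lemma 2** (small steps)**.** *For $n\le k<Tn$,*

$$\|x_k\|\le2\kappa R_0\exp\Big(-\frac{k-n}{16n\kappa^2}\Big).$$

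*Proof.* Let $q_k:=p_k^\top A_kp_k\ge\|p_k\|^2$ and $Q_k:=\frac1n\sum_{j=1}^nq_{k-j}$. By (6), $\|e_k\|^2\le Q_k/16$, so $e_k^\top p_k\le q_k/8+Q_k/8$. Since $\kappa\alpha/2\le1/8$, a small step gives

$$f(x_{k+1})\le f(x_k)-\alpha q_k+\alpha e_k^\top p_k+\frac{\kappa\alpha^2}2\|p_k\|^2\le f(x_k)-\frac{3\alpha}4q_k+\frac\alpha8Q_k.$$

Define

$$V_k:=f(x_k)-f(0)+\frac\alpha4\sum_{j=1}^n\frac{n-j+1}n\,q_{k-j}.$$

The last sum changes by $q_k-Q_k$ in one step, so $V_{k+1}\le V_k-\frac\alpha2q_k-\frac\alpha8Q_k$. Strong convexity and (6) give

$$f(x_k)-f(0)\le\tfrac12\|\nabla f(x_k)\|^2\le\kappa q_k+Q_k/16.$$

Therefore $V_k\le\kappa q_k+Q_k/8$, and $V_{k+1}\le(1-\frac\alpha{2\kappa})V_k$. It remains to note that $\|x_k\|^2\le2V_k$ and that, by (5), $V_n\le2\kappa R_0^2+\kappa^2R_0^2/4\le2\kappa^2R_0^2$. □

### A.3 One variable

**Lemma 3** (contraction for $d=1$)**.** *If $d=1$, then $R_{Tn}\le R_0/2$.*

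*Proof.* We first bound the length of the path. Since $f'(x_k)=\gamma x_k$ with $\gamma\in[1,\kappa]$, and $\alpha\gamma/A_k\le1$, a small step with $k\ge n$ satisfies

$$|x_{k+1}|\le|x_k|-\frac{\alpha|f'(x_k)|}{A_k}+\frac{\alpha|e_k|}{A_k}\le|x_k|-\alpha|p_k|+2\alpha|e_k|.$$

Let $\Omega:=\sum_{k=n}^{Tn-2}\alpha|p_k|$. By (5), the path in the first epoch has length at most $R_0/2$. Summing and using (6) gives $\Omega\le2R_0+\frac12(\Omega+R_0/2)$. So all the small steps together have length at most $5R_0$.

Split the first $T-1$ epochs into consecutive pairs. In one pair the path has length $\omega\le R_0/(30\kappa^2)$. Throughout the second epoch of this pair, $|e_k|\le\kappa\omega$. At one of its steps $|p_k|\le4\kappa\omega$, and there $|f'(x_k)|\le4\kappa^2\omega+\kappa\omega$. Put $D:=5\kappa^2\omega$. Since $f'$ is $\kappa$-Lipschitz,

$$|f'(x_k)|\le D,\qquad|p_k|\le2D\tag{7}$$

throughout that epoch, and the first bound also holds at its endpoint.

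These bounds persist up to $k=Tn-1$. Indeed, if the preceding $n$ directions obey (7) and $|f'(x_k)|\le D$, then $|e_k|\le D/2$ and $|p_k|\le2D$. After a small step,

$$f'(x_{k+1})=\Big(1-\frac{\alpha\gamma'}{A_k}\Big)f'(x_k)+\frac{\alpha\gamma'}{A_k}e_k$$

for some $\gamma'\in[1,\kappa]$, and this is a convex combination. Finally, $|x_k|\le|f'(x_k)|$, so $R_{Tn}\le3D\le R_0/2$. □

### A.4 Proof of the theorem

If $d\ge2$, Lemmas 1 and 2 give

$$R_{Tn}\le2\kappa^2e^{-(T-2)/(16\kappa^2)}R_0\le\tfrac12e^{-T/(32\kappa^2)}R_0.$$

If $d=1$, Lemma 3 and $T\le301\kappa^2$ give $R_{Tn}\le R_0/2\le e^{-T/(500\kappa^2)}R_0$. Within a period, (5) and Lemma 2 give $\|x_k\|\le3\kappa e^{-k/(16n\kappa^2)}R_0$. Applying these bounds period by period proves the linear rate.

Let $r_j$ be the value of $R_k$ just before the $j$th unit step, so that $r_j\to0$. Once $Mr_j\le2$, Lemma 1 shows that $R_k$ never increases again. All model minimizers from then on have norm at most $\frac M2r_j^2$. The unit step moves the iterate into this ball, and later steps keep it there. Hence $r_{j+1}\le\frac M2r_j^2$, which gives order $2^{1/T}$. □

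## B Lower bound: proof

### B.1 Outline of the proof and notation

Let $w_s$ be the sum of the step sizes in epoch $s$, truncated at $1$, and let $S_t:=w_1+\dots+w_t$. The proof has four parts.

1. A high order requires many epochs with long steps (Lemma 4).
2. We may choose the Hessians along a finite trajectory freely (Lemma 5).
3. In one variable, epochs with large $w_s$ can be used to multiply the error by a constant (Lemma 10). For a stable schedule this limits $S_t$ to about $t/\kappa$.
4. In two variables, a long step can multiply the error by a power of $\kappa$. The gain can be stored in a direction where the total loss is only $\exp(-O(S_t/\kappa))$ (Lemma 13).

All constants in $O(\cdot)$ are absolute. We shift the origin of time freely.

### B.2 Counting long steps

**Lemma 4** (long steps are necessary)**.** *Statement (a) of Theorem 2 holds.*

*Proof.* It suffices to take $d=1$, since further coordinates can be made quadratic and started at zero. Let all $F_i$ equal $F$, where $F'(0)=0$ and $F''(x)=1+\min\{1,\max\{0,x\}\}$. For any $x_0\in(0,1]$, all iterates stay in $(0,1]$ and

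$$\bar x_k=\frac{\sum_{j\in W_k}x_j^2/2}{\sum_{j\in W_k}(1+x_j)}.$$

Every window used in epoch $s+1$ contains the index $sn$. Hence $x_{(s+1)n}\ge x_{sn}^2/(4n)$. If that epoch has no long step, then also $x_{(s+1)n}\ge\kappa^{-n}x_{sn}$. By induction,

$$\log(1/x_{tn})\le2^{N_t}\big[\log(1/x_0)+t\max\{\log(4n),n\log\kappa\}\big].$$

For small $x_0$ the left-hand side is eventually at least $c\rho^t$. Taking logarithms proves the claim. □

### B.3 Reduction to a linear recurrence

From now on $\kappa$ is large and $K:=\kappa/4$.

**Lemma 5** (prescribing Hessians)**.** *Let $G,H_0,\dots,H_{tn}$ be symmetric matrices of size at most $d$ with spectra in $[1,K]$. Put $H_j=H_0$ and $x_j=x_0\ne0$ for $j<0$. Generate $x_k$ by (2), with $Gx_j$ in place of $\nabla F_{i(j)}(x_j)$. Then $\Gamma_t\ge\|x_{tn}\|/\|x_0\|$, even under the restrictions at the end of Theorem 2.*

*Proof.* Pad the matrices with identity blocks and $x_0$ with zeros to reach size $d$. Multiply all matrices by 2, which does not change the sequence.

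The points $x_k$ are rational functions of the entries of the $H_j$. For the particular choice $H_j\equiv2G$ we have $x_k=\varphi_kx_0$, and each $\varphi_k$ moves toward half of its window mean. Inductively, this target strictly decreases and stays strictly below $\varphi_k$, so $\varphi_0>\varphi_1>\cdots$. Thus no difference $x_k-x_l$ with $0\le l<k\le tn$ vanishes identically. After an arbitrarily small perturbation of the $H_j$, the points $x_0,\dots,x_{tn}$ are distinct and all spectra lie in $[3/2,\kappa-1/2]$.

Choose $r_0$ so that the closed balls of radius $r_0$ around these points are disjoint and contain the origin only if it is their center. Let $\chi_0:\mathbf R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For small $\eta>0$, put $\chi(r):=\chi_0(\eta\log(r/r_0))$ and $\chi(0):=1$. Define

$$F(x):=\tfrac12x^\top Gx+\tfrac12\sum_{k=0}^{tn}\chi(\|x-x_k\|)\,(x-x_k)^\top(H_k-G)(x-x_k).$$

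Both $r\chi'(r)$ and $r^2\chi''(r)$ are $O(\eta)$. Hence, in the $k$th ball,

$$\nabla^2F=(1-\chi)G+\chi H_k+O(\eta\kappa).$$

For small $\eta$ we get $I\preceq\nabla^2F\preceq\kappa I$ everywhere. Also $\nabla F(0)=0$, $\nabla F(x_k)=Gx_k$ and $\nabla^2F(x_k)=H_k$. So NIM with $F_i\equiv F$ generates the perturbed sequence.

The third derivatives of $F$ are bounded. Replacing $F(x)$ by $s^2F(x/s)$ and $x_0$ by $sx_0$, with $s$ large, achieves any prescribed $M>0$ and preserves the error ratio. Now let the perturbation tend to zero. □

In the variables $y_j:=G^{1/2}x_j$ and $B_j:=G^{-1/2}H_jG^{-1/2}$, the recurrence becomes

$$\bar y_k=\Big(\sum_{j\in W_k}B_j\Big)^{-1}\sum_{j\in W_k}(B_j-I)y_j,\qquad y_{k+1}=(1-\alpha_k)y_k+\alpha_k\bar y_k.\tag{8}$$

We call $B_j$ the *weight* of the entry $y_j$. It may be chosen after $y_j$ is known, subject only to

$$G^{-1}\preceq B_j\preceq KG^{-1}.\tag{9}$$

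While the weights in use commute, (8) splits into scalar recurrences in an orthonormal basis.

### B.4 Auxiliary lemmas

In this section (8) is scalar, with weights $h_j$. We write $\langle y\rangle_k:=\frac1n\sum_{j\in W_k}y_j$.

**Lemma 6** (drift)**.** *Suppose all weights are at least $h\ge1$, and the entries of $W_0$ lie in $[a,b]\subseteq[-Y,Y]$. Then $y_1,\dots,y_n$ lie in $[a-4Y/h,\ b+4Y/h]$.*

*Proof.* The coefficients in (8) are nonnegative with sum at most 1, so $|y_k|\le Y$ always. Put $u_k:=b+2Y(k+n)/(nh)$. If $y_j\le u_j$ on $W_k$, then

$$\bar y_k\le u_{k+1}-\frac{\frac{2Y}{nh}\sum_{j\in W_k}h_j(k+1-j)-nY}{\sum_{j\in W_k}h_j}\le u_{k+1}.$$

Hence $y_k\le u_k$ by induction. The lower bound is symmetric. □

For a constant weight $h$, let $\varphi^h$ be the solution whose starting window consists of ones.

**Lemma 7** (decay)**.** *Let $h\ge8$. The sequence $\varphi^h_k$ is positive, nonincreasing in $k$ and nondecreasing in $h$. A solution with weight $h$ whose starting window lies in $[a,b]$ satisfies $a\varphi^h_k\le y_k\le b\varphi^h_k$. For $1\le l\le n$,*

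$$\varphi^h_{k+l}\ge\Big(1-\frac4h\min\{1,\alpha_k+\dots+\alpha_{k+l-1}\}\Big)\varphi^h_k.\tag{10}$$

*In particular, after any run of steps, $\varphi^h\ge\exp(-\frac8h\sum_sw_s)$, where the sum is over the epochs that meet the run.*

*Proof.* Here $\bar y_k=(1-1/h)\langle y\rangle_k$, so positivity and both comparisons follow by induction. If $\varphi$ is nonincreasing up to time $k$ and $\bar\varphi_k\le\varphi_k$, then $\bar\varphi_{k+1}\le\bar\varphi_k\le\varphi_{k+1}\le\varphi_k$. This proves monotonicity in $k$.

It follows that $\langle\varphi\rangle_k\ge\varphi_k$, so $\varphi_{k+1}\ge(1-\alpha_k/h)\varphi_k$. Comparing with the constant window $\varphi_k$ and using Lemma 6 also gives $\varphi_{k+l}\ge(1-4/h)\varphi_k$. These two bounds imply (10). The last claim follows from $1-u\ge e^{-2u}$ on $[0,1/2]$. □

**Lemma 8** (comparable entries)**.** *Suppose the weight is a constant $h\ge20$ and the entries of $W_0$ are positive. Then the largest entry of $W_{4n}$ is at most 64 times the smallest.*

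*Proof.* Let $m:=\max_{n\le j\le3n}\langle y\rangle_j$. Suppose $y_k>m$ for some $k\in[2n,3n]$. Since $\bar y_j\le m$ for $n\le j\le3n$, going backward gives $y_n\ge\dots\ge y_k>m$. Then $\langle y\rangle_k>m$, a contradiction. So $y_k\le m$ on $[2n,3n]$, and hence at all later times.

Let $b:=\lceil n/2\rceil$. A window with mean $m$ is covered by two blocks of length $b$. One of them, $[p,p+b-1]\subseteq[1,3n]$, has sum at least $nm/2$. Let $q$ be the first index at which its partial sum reaches $nm/4$. The sum over $[q,p+b-1]$ is at least $nm/4$, so $y_r\ge m/4$ for some $r$ in this range.

For $r\le k\le p+n-1$, the window contains $[p,q]$, so $\bar y_k\ge m/8$. Therefore $y_k\ge m/8$ on $[p+b,p+n]$, an interval with at least $n/2$ indices. For $p+n\le k\le p+b+n-1$, the window contains this interval, so $\bar y_k\ge m/32$.

Thus all entries of $W_{p+b+n-1}$ are at least $m/32$, and $n\le p+b+n-1\le4n$. By Lemma 7, all entries of $W_{4n}$ are at least $(1-4/h)^3m/32\ge m/64$. □

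### B.5 One variable

Take $G=g\ge1$ and put $\Lambda:=K/g$. By (9), the admissible weights fill $[1/g,\Lambda]$. Assume $\Lambda\ge10^6$. Call epoch $s$ *active* if $w_s\ge10^6/g$, which can happen only when $g\ge10^6$.

**Lemma 9** (reversal)**.** *Every active epoch $s$ contains a step $k_0$ with the following property. Suppose that at time $k_0-n$ the window has weights $\Lambda$ and entries in $[1,64]$. Then the later weights can be chosen so that, at some time in $[k_0,(s+1)n]$, the window has weights $\Lambda$ and all its entries are at most $-16$.*

*Proof.* Let $\delta:=1/600$. Split the epoch into at most 600 groups of at most $\lceil\delta n\rceil$ consecutive steps. Some group $[k_0,k_1]$ satisfies

$$k_1-k_0\le\delta n,\qquad\alpha_{k_0}+\dots+\alpha_{k_1}\ge10^6\delta/g.$$

Shift time so that $k_0=n$. Give the weight $1/g$ to $y_1,y_2,\dots$ until the first index $\sigma$ with $y_\sigma\le-64$. Give the weight $\Lambda$ to $y_\sigma$ and all later entries.

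*Step 1: the mean stays positive.* We claim that, for $0\le k<\sigma$ with $k\le k_1$:

- the entries of $W_k$ lie in $(-64,64]$;
- $\langle y\rangle_k\ge1/4$;
- $y_{k+1}\ge1/2$ if $k\le(1-\delta)n$.

We use induction on $k$. The target $\bar y_k$ is a weighted mean of the window minus a positive multiple of $\langle y\rangle_k$. So the upper bound 64 propagates. By the third claim at earlier times, at most $2\delta n$ entries of $W_k$ are below $1/2$. Hence $\langle y\rangle_k\ge1/2-129\delta\ge1/4$. If $k\le(1-\delta)n$, at least $\delta n$ entries of weight $\Lambda$ remain, and

$$\bar y_k-1=\frac{\sum_{j\in W_k} h_j(y_j-1)-n\langle y\rangle_k}{\sum_{j\in W_k} h_j}\ge-\frac{65/g+64}{\delta\Lambda}\ge-\frac12.$$

This proves the third claim.

*Step 2: $\sigma\le k_1+1$.* Suppose $\sigma>k_1$. For $n\le k\le k_1$, all weights in the window equal $1/g$. Thus $\bar y_k=-(g-1)\langle y\rangle_k$, and $\bar y_k-y_k\le-g/8$. Summing gives $y_{k_1+1}\le64-10^6\delta/8<-64$.

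*Step 3: the new level is retained.* The function

$$\Phi_k(z):=\frac1n\sum_{j\in W_k}\big[y_j+h_j(z-y_j)\big]$$

is affine and increasing, with root $\bar y_k$. Since $y_{\sigma-1}>-64\ge y_\sigma$, we have $\Phi_{\sigma-1}(-64)\ge0$. Step 1 gives $\Phi_{\sigma-1}(64)\ge1/4$. Therefore $\Phi_{\sigma-1}(z)\ge1/16$ for $z\ge-32$.

Put $z_l:=-32+16l/n$. We show that $y_{\sigma+l}\le z_l$ for $0\le l<n$. This is clear for $l=0$. Passing from $\Phi_{\sigma-1}(z_l)$ to $\Phi_{\sigma-1+l}(z_l)$ removes $l$ brackets, each at most 65. By induction, the bracket added for $y_{\sigma+i}$, $0\le i<l$, is at least $-32+16\Lambda(l-i)/n$. With $u:=l/n$, we obtain

$$\Phi_{\sigma-1+l}(z_l)\ge\tfrac1{16}-97u+8\Lambda u^2>0,$$

because $97^2<2\Lambda$. So $\bar y_{\sigma-1+l}\le z_l$, and hence $y_{\sigma+l}\le z_l$. The required window is $W_{\sigma+n-1}$. □

**Lemma 10** (growth in one variable)**.** *If $L$ of the first $t$ epochs are active, then*

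$$\log\Gamma_t\ge L/3-2-8S_t/\Lambda.$$

*Proof.* Select at least $(L-6)/7$ active epochs in $[6,t-1]$ whose numbers differ by at least 7. Start from $y_0=1$, and use the weight $\Lambda$ except when applying Lemma 9 to a selected epoch.

At least $4n$ steps of constant weight precede each application. By Lemma 8, its hypothesis holds after scaling and possibly a change of sign. Each application multiplies the smallest absolute value in the window by at least 16.

The runs of constant weight are separated by at least $n$ steps, so each epoch meets at most one of them. By Lemma 7, their combined factor is at least $e^{-8S_t/\Lambda}$. Now use Lemma 5 and $(\log16)/7>1/3$. □

### B.6 Two variables

Now take $g:=K^{1/5}$, $\Lambda:=K/g=g^4$ and $G:=\operatorname{diag}(1,g)$, with $g$ larger than a suitable absolute constant. Condition (9) reads

$$\operatorname{diag}(1,1/g)\preceq B_j\preceq\operatorname{diag}(K,\Lambda).$$

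A window is *neutral* if all its weights equal $\Lambda I$. For a nonzero vector $v=(v_1,v_2)$, a window is *$(v,\delta)$-flat* if all its entries are within $\delta\|v\|$ of $v$.

**Lemma 11** (amplification)**.** *Suppose $W_0$ is neutral and $(v,1/g)$-flat, and step $n$ is long. Then the weights can be chosen so that $W_{2n}$ is neutral and $(z,g^{-2})$-flat, with $\|z\|\ge\sqrt g\,\|v\|/5$.*

*Proof.* Scale so that $\|v\|=1$. Give $y_1,\dots,y_n$ the weight $B$ defined by

$$B^{-1}=\frac14\begin{pmatrix}3&\pm\sqrt g\\ \pm\sqrt g&3g\end{pmatrix},$$

where $\pm$ is the sign of $v_1v_2$ (either sign if the product is zero). Give $y_{n+1},\dots,y_{2n}$ the weight $\Lambda I$. Since $G/2\preceq B^{-1}\preceq G$, the weight $B$ is admissible and its eigenvalues lie in $[1/g,2]$. The second coordinate of $B^{-1}v$ shows that $\|B^{-1}v\|\ge\sqrt g/4$.

Put $z:=\bar y_n$. We work in one eigendirection of $B$, with eigenvalue $h$. Let $\nu$ and $\zeta$ be the coordinates of $v$ and $z$ in this direction, and keep the notation $y_j$ for the coordinates of the entries. Note that $|h-1|\le1$ and

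$$J:=\sum_{l=1}^n\frac1{hn+(\Lambda-h)l}\le\frac{\log(\Lambda/h)}{\Lambda-h}=O(g^{-4}\log g).$$

*Before the long step.* For $0\le k\le n$, let $E_k:=\frac1n\sum_{j=1}^k|y_j-\nu|$. The mean weight of $W_k$ is $a_k:=h+(\Lambda-h)(1-k/n)$. By (8),

$$|\bar y_k-\nu|=\frac{\big|\sum_{j\in W_k}(h_j-1)(y_j-\nu)-n\nu\big|}{na_k}\le\frac1g+\frac{1+E_k}{a_k}.$$

Since $a_k$ decreases, induction gives, for $k<n$,

$$|y_{k+1}-\nu|\le\frac1g+\frac2{a_k},\qquad E_{k+1}\le\frac1g+2J\le\frac2g.$$

Now $\zeta=(1-1/h)\langle y\rangle_n$, so $|\zeta-(1-1/h)\nu|\le2$. Combining the two directions,

$$\|z\|\ge\|B^{-1}v\|-4\ge\sqrt g/5.$$

We also record that $|y_1|,\dots,|y_n|$ and $|\zeta|$ are at most $3g$.

*After the long step.* We have $|y_{n+1}-\zeta|\le6g/\kappa$. The sum $\sum_{j\in W_k}[(h_j-1)y_j-h_j\zeta]$ vanishes at $k=n$. Each of the next $n$ steps removes a term of size at most $9g$ and adds a term $(\Lambda-1)(y_j-\zeta)-\zeta$. Thus, for $1\le l<n$,

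$$|\bar y_{n+l}-\zeta|\le\frac1l\sum_{i=1}^l|y_{n+i}-\zeta|+b_l,\qquad b_l:=\frac{12gl}{hn+(\Lambda-h)l}.$$

Define $\varepsilon_1:=6g/\kappa$ and $\varepsilon_{l+1}:=\frac1l\sum_{i\le l}\varepsilon_i+b_l$. The running mean of this sequence increases by $b_l/(l+1)$, and $b_l$ is increasing. So $\varepsilon_l$ is nondecreasing, and induction gives

$$|y_{n+l}-\zeta|\le\varepsilon_l\le\frac{6g}\kappa+12gJ+\frac{12g}{\Lambda-h}=O(g^{-3}\log g)\qquad(1\le l\le n).$$

For large $g$ this proves the required flatness. □

The next lemma moves part of the amplified error into the first coordinate, where the much larger weight $K$ is admissible.

**Lemma 12** (storage)**.** *Suppose $W_k$ is neutral and $(v,g^{-2})$-flat, and let $k'\ge k$. Then the weights can be chosen so that $W_{k'}$ is neutral and $(z,1/g)$-flat, with*

$$\|z\|\ge\tfrac18e^{-8S/K}\|v\|.$$

*Here $S$ is the sum of $w_s$ over the epochs that meet the steps $k,\dots,k'-1$.*

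*Proof.* We use three weights: $\Lambda I$, the matrix $D:=\operatorname{diag}(K,\Lambda)$, and the matrix $P$ with eigenvalue $\Lambda$ on $(1,\pm1)$ and eigenvalue $\Lambda/4$ on $(1,\mp1)$. The sign is that of $v_1v_2$. All three weights are admissible. We combine them in two kinds of operation.

A *switch* consists of $n$ steps that replace the common weight of the window by another weight commuting with it. By Lemma 6 in a common eigenbasis, it turns a $(u,\delta)$-flat window, $\delta\le1$, into a $(u,O(\delta+1/\Lambda))$-flat one.

A *run* keeps the common weight for any number of steps. Let $h,h'$ be its eigenvalues, and let $u'$ be obtained from $u$ by multiplying the two eigencoordinates by the final values of $\varphi^h$ and $\varphi^{h'}$. By (10), each of these sequences varies by a factor $1+O(1/\Lambda)$ over a window. So by Lemma 7, a run turns a $(u,\delta)$-flat window into one whose entries satisfy

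$$\|y_j-u'\|=O(\delta+1/\Lambda)\max\{\varphi^h,\varphi^{h'}\}\,\|u\|.\tag{11}$$

If $k'-k\le4n$, keep the weight $\Lambda I$, take $z=v$, and apply Lemma 6 at most four times. Otherwise proceed as follows.

1. Switch to $P$.
2. Run until $\varphi^{\Lambda/4}<1/2$, but for at most $k'-k-4n$ steps.
3. Switch to $\Lambda I$ and then to $D$.
4. Run until time $k'-n$.
5. Switch to $\Lambda I$.

Let $v'$ be the vector obtained from $v$ in the first run. At its end $\varphi^\Lambda\ge\varphi^{\Lambda/4}\ge1/3$ by (10). Hence $\|v\|/3\le\|v'\|\le\|v\|$, and the window is $(v',O(g^{-2}))$-flat. If this run uses all its allowed steps, the second run is empty and we take $z=v'$.

Otherwise the first run ends with $\varphi^{\Lambda/4}<1/2$. The sequence $\psi^h:=1-\varphi^h$ starts at zero and satisfies

$$\psi^h_{j+1}=(1-\alpha_j)\psi^h_j+\alpha_j\big(\langle\psi^h\rangle_j+\langle\varphi^h\rangle_j/h\big).$$

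During the run, the term $\langle\varphi^h\rangle_j/h$ is at most $1/\Lambda$ for $h=\Lambda$ and at least $2/\Lambda$ for $h=\Lambda/4$. Therefore $2\psi^\Lambda\le\psi^{\Lambda/4}$, and at the end $\varphi^\Lambda-\varphi^{\Lambda/4}\ge1/4$. By the choice of sign,

$$|v'_1|=\frac{\varphi^\Lambda+\varphi^{\Lambda/4}}2|v_1|+\frac{\varphi^\Lambda-\varphi^{\Lambda/4}}2|v_2|\ge\frac{\|v\|}8.$$

The second run, with its own factors $\varphi^K\ge\varphi^\Lambda$, produces $z=(\varphi^Kv_1',\varphi^\Lambda v_2')$. Thus $\|z\|\ge\varphi^K\|v\|/8$, and $\varphi^K\ge e^{-8S/K}$ by Lemma 7. By (11), the window is $(z,O(g^{-2}))$-flat. The last switch preserves this bound, and $O(g^{-2})\le1/g$ for large $g$. □

**Lemma 13** (growth in two variables)**.** *There are absolute constants $c_1,C_1>0$ such that, for $d\ge2$ and large $\kappa$,*

$$\log\Gamma_t\ge c_1N_t\log\kappa-8S_t/K-C_1\log\kappa.$$

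*Proof.* Select $q\ge(N_t-2)/3$ long steps from epochs in $[2,t-1]$ whose numbers differ by at least 3. Start at $x_0=y_0=(1,0)$ with a neutral window. For each selected step $k$, apply Lemma 11 between times $k-n$ and $k+n$.

Apply Lemma 12 on the $q+1$ remaining intervals of $[0,tn]$. Each epoch meets at most one of these intervals. Consequently,

$$\|x_{tn}\|\ge\frac{\|y_{tn}\|}{\sqrt g}\ge\frac1{16\sqrt g}\Big(\frac{\sqrt g}{40}\Big)^qe^{-8S_t/K}.$$

The claim follows from Lemma 5 and $g=(\kappa/4)^{1/5}$. □

### B.7 Proof of the theorem

Part (a) is Lemma 4. For part (b), let $\kappa_0$ be large enough for all the preceding lemmas.

First apply Lemma 10 with $\Lambda=10^6$, that is, with $g=K/10^6$. An inactive epoch has $w_s<10^{12}/K$, so $L\ge S_t-10^{12}t/K$. This gives

$$\log\Gamma_t\ge S_t/4-10^{12}t/K-2.\tag{12}$$

Next, there are absolute constants $c_2,C_2>0$ such that

$$\log\Gamma_t\ge c_2\ell N_t-C_2S_t/\kappa-C_2\ell.\tag{13}$$

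For $\ell=\log\kappa$ and $d\ge2$, this is Lemma 13. With $1$ in place of $\ell$, in any dimension, it is Lemma 10 with $g=2\cdot10^6$, because every epoch with a long step is then active.

Put $\theta:=4C_2/\kappa$, and enlarge $\kappa_0$ so that $\theta\le1$. Adding $\theta$ times (12) to (13) eliminates $S_t$:

$$(1+\theta)\log\Gamma_t\ge c_2\ell N_t-O(t/\kappa^2)-O(\ell).$$

Dividing by $1+\theta\in[1,2]$ gives (4). Every bound on $\Gamma_t$ was obtained through Lemma 5, which proves the last assertion of the theorem. □
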